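# Honest Confidence Sequences Can Attain the Oracle Variance in Confounder Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing instruments from an adjustment set lowers the variance of a treatment effect estimator. At a fixed sample size, however, a confidence interval that is valid against weak confounders cannot have the oracle's length. We show that, to first order, this obstruction disappears for confidence sequences, which cover at all sample sizes simultaneously. Take independent, identically distributed data from a model with uniformly valid root-$n$ intervals. Any sequence of intervals can be converted into a confidence sequence that is exactly valid over the whole model. Wherever the original intervals eventually cover almost surely, the added length is $o_p\{(\log\log n/n)^{1/2}\}$. For finitely valued covariates and a bounded outcome, one nonparametric confidence sequence thus attains the variance of the best valid adjustment set. In the normal linear model with known error variance and a fixed number of covariates, we find the first-order optimal half-length at level $1-\alpha$. Its square is
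$$\frac2n\max\Big\{V_S\Big(\log\frac1\alpha+\log\log n\Big),\;V_F\log\frac1\alpha\Big\},$$
where $V_S$ and $V_F$ are the oracle and full-adjustment variances. In that model, for fixed $\alpha<1/2$, the oracle length is attainable almost surely, rather than in probability, if and only if $V_F\le 4V_S$.

## 1. Introduction

An analyst of observational data must decide which covariates to adjust for. Omitting a confounder causes bias. Including an instrument, which predicts treatment but not outcome, inflates the variance (Hahn, 2004; Brookhart et al., 2006). The difficulty is that an instrument looks like a *weak confounder*, whose outcome coefficient is of order $n^{-1/2}$.

Ertefaie, Asgharian & Stephens (2015) address this with a penalized criterion that combines the treatment and outcome models; see also Shortreed & Ertefaie (2017). Their aim is the oracle property: the estimator should behave as if the instruments were known. They caution that this property is pointwise and does not justify inference after selection.

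The caution reflects a real obstruction. Intervals built on the oracle property are not *honest*, that is, valid uniformly over the model (Leeb & Pötscher, 2005; Kabaila & Leeb, 2006; Pötscher, 2009). Honest methods such as double selection retain strong instruments and accept the larger variance (Belloni et al., 2014; Moosavi et al., 2023). Recent work manages the resulting trade-off (Armstrong et al., 2024; Lin et al., 2026).

When data accumulate and are analysed repeatedly, the appropriate tool is a confidence sequence (Darling & Robbins, 1967; Robbins, 1970; Howard et al., 2021). The sharpest standard constructions have half-length $(2V\log\log n/n)^{1/2}$ to first order. For causal effects and regression coefficients, $V$ is the variance in the model over which validity is claimed (Waudby-Smith et al., 2024; Ramdas & Martinez-Taboada, 2026). The closest work on selection is van der Pas & Grünwald (2018), who study estimation risk and testing under optional stopping for nested exponential families. Coverage conditional on an interim selection, a different requirement from ours, is studied in arXiv:2612.47301.

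The objective of this paper is to show that a confidence sequence can be honest and have the oracle length. The reason is that a confounder with coefficient $\beta$ is weak only while $n$ is comparable to $\beta^{-2}$. The term $\log\log n$ is the cost of spreading the error probability over $\log n$ doublings of the sample, and each weak confounder needs attention during only a few of them. The cost of monitoring can therefore be paid at the oracle variance. We prove this for independent, identically distributed data from any model with honest root-$n$ intervals, and give matching upper and lower bounds in the normal linear model.

## 2. Preliminaries & Notation

### 2.1 Adjustment sets

Let $D$ be a binary treatment, $Y$ the outcome and $X=(X_1,\dots,X_p)$ the covariates. Write $F=\{1,\dots,p\}$. For $S\subset F$, let $\mu_d(X_S)=E(Y\mid D=d,X_S)$ and
$$\theta_S(P)=E\{\mu_1(X_S)-\mu_0(X_S)\}.$$
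With no unmeasured confounders and positivity, the average treatment effect is $\theta=\theta_F$. We call $S$ *valid at $P$* if $\theta_S(P)=\theta(P)$. Efficient adjustment for $S$ has asymptotic variance (Hahn, 1998)
$$V_S=E\left[\frac{\operatorname{var}(Y\mid D=1,X_S)}{\Pr(D=1\mid X_S)}+\frac{\operatorname{var}(Y\mid D=0,X_S)}{\Pr(D=0\mid X_S)}+\{\mu_1(X_S)-\mu_0(X_S)-\theta_S\}^2\right].\tag{1}$$
Deleting instruments cannot increase this variance (Rotnitzky & Smucler, 2020).

### 2.2 Confidence sequences

Let $C_n$ be an interval computed from the first $n$ observations, with length $|C_n|$. The sequence $(C_n)$ is *honest at level $1-\alpha$* over a model $\mathcal P$ if
$$P\{\theta(P)\in C_n\text{ for all }n\}\ge1-\alpha\qquad\text{for every }P\in\mathcal P.\tag{2}$$
A sequence of intervals $(I_n)$ *eventually covers at $P$* if, $P$-almost surely, $\theta(P)\in I_n$ for all large $n$. We write $\lambda_n=\log\log n$.

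**Remark 1:** Condition (2) is exact and holds under every pattern of weak confounding. Eventual coverage is a pointwise limit property, which an interval that ignores selection can easily have.

Section 3 shows that these two notions lead to the same lengths to first order. Section 4 finds the optimal length in the linear model, Section 5 gives an example, and Section 6 discusses limitations. Proofs are in the Appendix.

## 3. Certification of Post-Selection Intervals

In this section the observations are independent and identically distributed with law $P\in\mathcal P$, and $\theta(P)$ is any real parameter.

### 3.1 Construction

We start from two ingredients. The first is an arbitrary sequence of *proposed* intervals $I_n$, for example naive intervals computed after variable selection. The second is a family of fixed-sample intervals $J^{(m)}(\gamma)$, $0<\gamma<1$, based on $m$ observations. These may be conservative and may adjust for every covariate.

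Define checkpoints by $t_1=16$ and $t_{k+1}=t_k+\lceil t_k\lambda_{t_k}^{-1/2}\rceil$. Let $I_k^+$ be $I_{t_k}$ extended by $t_k^{-1/2}$ at each end. Let $J_k(\gamma)$ be the fixed-sample interval computed from observations $t_k+1,\dots,t_{k+1}$ only. For a real number $u$ and an integer $N\ge1$, put
$$N_k(u)=\#\{j\le k:u\notin I_j^+\},\qquad \alpha_N=\frac{\alpha}{N(N+1)}.$$
For $t_{k+1}\le n<t_{k+2}$, define
$$C_n=\text{convex hull of }\;I_k^+\cup\big\{u\notin I_k^+:\ u\in J_k(\alpha_{N_k(u)})\big\},\tag{3}$$
and let $C_n=\mathbb R$ for $n<t_2$. A value is excluded only if the proposal excludes it and fresh data confirm the exclusion. Error probability is spent on $u$ only when the proposal excludes $u$.

Confirmation on fresh data follows the screening idea of Wasserman & Roeder (2009). Predictable spending of error probability is familiar from online testing (Foster & Stine, 2008; Tian & Ramdas, 2021). Here each parameter value has its own account.

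### 3.2 Main Theorem

We use two conditions.

**(C1)** The intervals $J^{(m)}(\gamma)$ grow as $\gamma$ decreases, and $P\{\theta(P)\in J^{(m)}(\gamma)\}\ge1-\gamma$ for all $P\in\mathcal P$, $m$ and $\gamma$.

**(C2)** At the law $P$ under consideration,
$$\Gamma_m=\sup_{1/m\le\gamma\le1/2}|J^{(m)}(\gamma)|\,\{m/\log(1/\gamma)\}^{1/2}=O_p(1).$$

**Theorem 1 (Honesty at no first-order cost).** *Suppose that (C1) holds.*

*(a) For any proposal, the sequence (3) is honest at level $1-\alpha$ over $\mathcal P$.*

*(b) Suppose that (C2) holds at $P$ and that $(I_n)$ eventually covers at $P$. Let $n'=t_k$ be the checkpoint used in (3), so that $n'/n\to1$. Then $C_n$ is contained in $I_{n'}$ extended at each end by*
$$O_p\{(\lambda_n^{1/2}\log\lambda_n/n)^{1/2}\}=o_p\{(\lambda_n/n)^{1/2}\}.$$

*(c) Conversely, any honest sequence whose $n$th interval is a symmetric function of the first $n$ observations eventually covers at every $P\in\mathcal P$.*

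Thus, for symmetric rules, honesty imposes no first-order restriction on length in probability beyond pointwise eventual coverage.

### 3.3 Inference on the causal effect

Let $\hat\theta_n^{(1)},\hat\theta_n^{(2)},\dots$ be any countable family of estimators. Let $v_r(P)\in[0,\infty]$ be the smallest constant such that
$$\limsup_n\frac{n\{\hat\theta_n^{(r)}-\theta(P)\}^2}{2\lambda_n}\le v_r(P)\qquad P\text{-almost surely}.$$
For an estimator obeying the law of the iterated logarithm around $\theta(P)$, this is its asymptotic variance. The estimators may be inconsistent on most of $\mathcal P$.

**Corollary 1.** *Under (C1) there is one honest sequence such that, at every $P$ satisfying (C2) and for every $v>\inf_r v_r(P)$,*
$$P\{|C_n|\le2(2v\lambda_n/n)^{1/2}\}\to1.$$

**Corollary 2 (Honest oracle property).** *Let $X$ take finitely many values and let $Y\in[0,1]$. Let $\mathcal P$ contain every law under which each value of $(X,D)$ has positive probability. There is an honest sequence for the average treatment effect such that, at every $P\in\mathcal P$,*
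$$|C_n|\le2\{2V^*(P)\lambda_n/n\}^{1/2}+o_p\{(\lambda_n/n)^{1/2}\},\qquad V^*(P)=\min\{V_S:S\text{ is valid at }P\}.$$

**Remark 2:** Corollary 2 needs no causal graph, no faithfulness, no minimum signal strength and no known overlap constant. The ratio $V^*/V_F$ can be arbitrarily small. The nonparametric efficiency bound $V_F$ is therefore not a pointwise lower bound for honest confidence sequences.

### 3.4 The Procedure Summary

1. At each checkpoint, compute the proposed interval from the data so far.
2. Count how often each value $u$ has been excluded by the extended proposals.
3. Test each currently excluded value on the next block of data, at the level given by its count.
4. Report the hull of the extended proposal and the values that survive their tests. With several proposals, split $\alpha$ among them and intersect the results.

## 4. Optimal Length in the Linear Outcome Model

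We now take the outcome model of Ertefaie et al. (2015), with treatment and covariates held fixed:
$$Y_i=z_i^\top\vartheta+\xi_i,\qquad z_i^\top=(D_i,X_{i1},\dots,X_{ip}),\qquad\vartheta=(\theta,\beta)\in\mathbb R^{p+1}.\tag{4}$$
The errors $\xi_i$ are independent standard normal and $p\ge1$ is fixed. With $A_n=\sum_{i\le n}z_iz_i^\top$, we assume $A_n/n\to\Sigma$, a positive definite matrix. Honesty now refers to all $\vartheta\in\mathbb R^{p+1}$.

Let $\Theta_S=\{\vartheta:\beta_j=0\text{ for }j\notin S\}$. Let $\hat\vartheta^S$ be the least squares estimator over $\Theta_S$. Its first coordinate $\hat\theta^S$ has variance $s_S^2$, and in this section $V_S=\lim ns_S^2$. This limit is nondecreasing in $S$. Define
$$\ell=\log(1/\alpha),\qquad\rho_n^2=2(\ell+\lambda_n),\qquad h_n(S)^2=\frac2n\max\{V_S(\ell+\lambda_n),\,V_F\,\ell\}.$$

### 4.1 A mixture anchored at the weak confounders

Let $G_n(\vartheta)=\sum_{i\le n}z_i(Y_i-z_i^\top\vartheta)$. For each integer $k$, put
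$$M_{n,k}(\vartheta)=\det(I+e^{-k}A_n)^{-1/2}\exp\{\tfrac12G_n(\vartheta)^\top(A_n+e^kI)^{-1}G_n(\vartheta)\}.$$
This is the usual normal mixture martingale (Robbins, 1970; Abbasi-Yadkori et al., 2011), and it is most sensitive when $\log n$ is near $k$.

Following an idea that goes back to Pratt (1961), we let the test depend on the parameter value being tested. Define
$$\omega(k)=\frac12\left\{\frac1{\log(|k|+e)}-\frac1{\log(|k|+1+e)}\right\},\qquad
\nu_k(\vartheta)=\frac{\omega(k)}2+\frac1{2p}\sum_{j:\beta_j\ne0}\omega\big(k-\lfloor\log\beta_j^{-2}\rfloor\big).$$
Both sets of weights sum to at most one over the integers. The second term of $\nu_k$ reserves weight for the sample sizes at which $\beta_j$ is weak. Let
$$C_n=\text{convex hull of }\Big\{\theta:\sum_k\nu_k(\theta,\beta)M_{n,k}(\theta,\beta)<1/\alpha\text{ for some }\beta\Big\}.\tag{5}$$

**Theorem 2 (Attainable length).** *In model (4), the sequence (5) has the following properties.*

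*(a) It is honest at level $1-\alpha$.*

*(b) Uniformly in $\alpha$ and in the observed outcomes, $|C_n|\le\{2+o(1)\}\rho_n(V_F/n)^{1/2}$.*

*(c) Let $S_n(\vartheta)=\{j:n^{1/2}|\beta_j|>\rho_n^{1/2}\}$. For every $\varepsilon>0$,*
$$\sup_{0<\alpha<1}\ \sup_{\vartheta\in\mathbb R^{p+1}}P_\vartheta\big[|C_n|>2(1+\varepsilon)h_n\{S_n(\vartheta)\}\big]\to0.$$

*(d) For fixed $\alpha$ and every $\vartheta\in\Theta_S$, almost surely,*
$$\limsup_n\frac{|C_n|}{(2\lambda_n/n)^{1/2}}\le\max(2V_S^{1/2},V_F^{1/2}).$$

**Remark 3:** Part (b) says that the sequence is never longer, to first order, than the standard full-adjustment sequence. Nothing corresponds to the inflated worst-case risk of Hodges' estimator. Part (c) is uniform in the parameter, and $S_n(\vartheta)\subset S$ whenever $\vartheta\in\Theta_S$. A confounder with coefficient of order $n^{-1/2}$ does not enter the leading variance, although coverage accounts for it exactly.

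### 4.2 Lower bounds

The next result applies to all honest sequences, including those designed with $S$ in mind.

**Theorem 3 (Optimality).** *In model (4), fix $S$ and $\varepsilon\in(0,1)$.*

*(a) Let $T\to\infty$ and $\alpha=\alpha_T\in[1/T,1)$. For each $T$, let $(C_n)$ be honest at level $1-\alpha_T$. For every nonempty open subset $\Theta$ of $\Theta_S$, there are $\vartheta\in\Theta$ and $n\in[T^{1/2},T]$, depending on $T$, such that*
$$P_\vartheta\{|C_n|\le2(1-\varepsilon)h_n(S)\}\le\alpha+o(1).$$

*(b) Let $\alpha$ be fixed and let $(C_n)$ be honest. For Lebesgue almost every $\vartheta\in\Theta_S$,*
$$\liminf_nP_\vartheta\{|C_n|\le2(1-\varepsilon)h_n(S)\}\le\alpha$$
*and*
$$P_\vartheta\left\{\limsup_n\frac{|C_n|}{(2\lambda_n/n)^{1/2}}<\max(2V_S^{1/2},V_F^{1/2})\right\}\le2\alpha.$$

An oracle that works within $\Theta_S$ has almost sure constant $2V_S^{1/2}$. By Theorems 2(d) and 3(b), for $\alpha<1/2$ an honest sequence can match this constant throughout $\Theta_S$ if and only if $V_F\le4V_S$.

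**Remark 4:** The formula for $h_n(S)$ shows that the costs of honesty and of monitoring combine through a maximum. For fixed $\alpha$ the oracle term eventually dominates. If instead $\lambda_n\le(V_F/V_S-1)\ell$, then $h_n(S)^2=2V_F\ell/n$. This matches the ordinary fixed-sample interval with full adjustment, so continuous monitoring then costs nothing to first order.

## 5. Illustration: One Binary Instrument

Suppose the covariates in (4) are an intercept and a balanced binary instrument, which sets the treatment probability to $\eta$ or $1-\eta$. Dropping the instrument gives $V_S=4$, while $V_F=1/\{\eta(1-\eta)\}$. Table 1 compares the optimal limiting length for fixed $\alpha$ with that of the standard full-adjustment sequence. The entries are computed from Theorems 2 and 3.

**Table 1.** Limiting ratio of optimal length to full-adjustment length.

| $\eta$ | $V_F/V_S$ | In probability | Almost sure upper limit |
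|---|---|---|---|
| 0.30 | 1.19 | 0.92 | 0.92 |
| 0.10 | 2.78 | 0.60 | 0.60 |
| 0.05 | 5.26 | 0.44 | 0.50 |
| 0.01 | 25.25 | 0.20 | 0.50 |

The last two columns separate when $V_F>4V_S$. At rare sample sizes the fully adjusted estimate then strays far enough to mimic a weak confounder, and an honest interval must reach both that estimate and the truth.

## 6. Discussion

The usual objection to the oracle property is that it holds only pointwise. For confidence sequences we have shown that this objection has no first-order force, under conditions (C1) and (C2) or in model (4).

The fixed-sample impossibility results are not contradicted; they reappear as the term $V_F\log(1/\alpha)$. Our gain is relative to other confidence sequences, and it is bounded by the cost of monitoring.

Three limitations remain. Coverage is exact, but the length results are first order and $\log\log n$ grows very slowly. The remainder terms can be substantial at realistic sample sizes, and we have not studied them by simulation. Finally, the lower bounds and the almost sure threshold are proved only for model (4), with known error variance and fixed $p$.

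## Appendix

We use the following classical results.

- *Ville's inequality:* a nonnegative martingale starting at most at 1 ever reaches $1/\alpha$ with probability at most $\alpha$.
- *The Hewitt–Savage law:* for independent, identically distributed data, an event invariant under finite permutations has probability 0 or 1.
- *Lévy's extension of the Borel–Cantelli lemma:* if $E_j\in\mathcal F_j$, then almost surely finitely many $E_j$ occur if and only if $\sum_jP(E_j\mid\mathcal F_{j-1})<\infty$.

We also use the law of the iterated logarithm for Brownian motion and for sums of independent, identically distributed variables. The standard normal density and distribution function are $\phi$ and $\Phi$.

### A.1 Proofs of Theorem 1 and its corollaries

***Proof of Theorem 1.* Part (a):** If $\theta\notin C_n$ for some $n$, then for some $k$ we have $\theta\notin I_k^+$ and $\theta\notin J_k(\alpha_{N_k(\theta)})$. The first event and the count $N_k(\theta)$ depend only on the first $t_k$ observations, and $J_k$ is independent of these. By (C1), the probability of ever failing is at most
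$$E\sum_k1\{\theta\notin I_k^+\}\,\alpha_{N_k(\theta)}\le\sum_{N\ge1}\alpha_N=\alpha.$$
The inequality holds because $N_k(\theta)$ takes each positive value at most once among the indices $k$ with $\theta\notin I_k^+$.

**Part (b):** Write $t=t_k$, $\lambda=\lambda_t$, $\delta=\lambda^{-1/2}\le1$ and $m=t_{k+1}-t_k\ge\delta t$. For $j<k$ we have $\log(t_{j+1}/t_j)\ge\log(1+\delta)\ge\delta/2$. Hence, for $x>1$,
$$\#\{j\le k:t_j>t/x\}\le1+2\delta^{-1}\log x.\tag{A1}$$
Taking $x=t$ gives $\log k=O(\lambda)$.

Work on the event $\theta\in J_k(1/\lambda)$, whose probability tends to one. Let $u$ belong to the second set in (3), and put $\gamma=\min(\alpha_{N_k(u)},1/\lambda)$. By nesting, $J_k(\gamma)$ contains both $u$ and $\theta$. Since $N_k(u)\le k$, we have $1/m\le\gamma\le1/2$ for large $k$. Therefore
$$t(u-\theta)^2\le\Gamma_m^2\lambda^{1/2}\log(1/\gamma).\tag{A2}$$
The bound $N_k(u)\le k$ also gives $\log(1/\gamma)=O(\lambda)$. So, with probability tending to one, every such $u$ satisfies $t(u-\theta)^2\le\lambda^2$.

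Now let $t_j\le t/\lambda^2$. Then $|u-\theta|\le t_j^{-1/2}$, so $\theta\in I_{t_j}$ implies $u\in I_j^+$. Let $U$ be the total number of checkpoints at which the proposal misses $\theta$; it is finite almost surely. By (A1),
$$N_k(u)\le U+1+4\lambda^{1/2}\log\lambda.$$
Thus $\log(1/\gamma)=O_p(\log\lambda)$ uniformly in $u$, and (A2) improves to
$$t(u-\theta)^2=O_p(\lambda^{1/2}\log\lambda).$$
Since $\theta\in I_{t_k}$ with probability tending to one, and $t_{k+2}/t_k\to1$, the claim follows.

**Part (c):** The event that $\theta\notin C_n$ infinitely often is invariant under finite permutations. Its probability is at most $\alpha<1$, so it is zero. ∎

***Proof of Corollary 1.*** For each $r$ and each positive rational $q$, apply (3) to the proposal $\hat\theta_n^{(r)}\pm(2q\lambda_n/n)^{1/2}$. Use positive error probabilities that sum to $\alpha$, and intersect the results. The intersection is honest by Theorem 1(a). Given $v>\inf_rv_r(P)$, choose $r$ and $q$ with $v_r(P)<q<v$. That proposal eventually covers at $P$, and Theorem 1(b) gives the result. ∎

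***Proof of Corollary 2.*** Let $W\in[0,1]^b$ list the variables $1\{X=x,D=d\}$ and $Y1\{X=x,D=d\}$ over all $(x,d)$. Then $\theta_S(P)=f_S(EW)$, where $f_S$ is smooth wherever the cell probabilities are positive.

Let $J^{(m)}(\gamma)$ be the hull of the values of $f_F$ at all mean vectors of the model within maximum-norm distance $\{\log(2b/\gamma)/(2m)\}^{1/2}$ of the sample mean. Hoeffding's inequality gives (C1). For $\gamma\ge1/m$ this radius tends to zero uniformly. Since $f_F$ is Lipschitz near $EW$, condition (C2) holds at every $P$.

The stratified estimator $f_S(\bar W_n)$ has a bounded influence function with variance (1). Its linearization error is $O(\lambda_n/n)$ almost surely, by a Taylor expansion and the law of the iterated logarithm for $\bar W_n$. When $S$ is valid, its constant in Corollary 1 is therefore $V_S$. Apply that corollary to these $2^p$ estimators. ∎

### A.2 Proof of Theorem 2

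Write $\rho=\rho_n$ and $\|x\|_A^2=x^\top A_nx$. Put
$$Q(\vartheta)=\|\hat\vartheta^F-\vartheta\|_A^2,\qquad H_S=Q(\hat\vartheta^S).$$
Choose $K$ so that the eigenvalues of $A_n/n$ lie in $[1/K,K]$ for all large $n$. Constants below depend only on $p$ and $K$.

The functional $\vartheta\mapsto\theta$ has squared norm $s_F^2$ with respect to $\|\cdot\|_A$, and its restriction to $\Theta_S$ has squared norm $s_S^2$. The vector $\hat\vartheta^F-\hat\vartheta^S$ is orthogonal to $\Theta_S$ in this norm. It follows that
$$(\hat\theta^F-\hat\theta^S)^2\le H_S(s_F^2-s_S^2),\tag{A3}$$
$$Q(\vartheta)\ge H_S+(\theta-\hat\theta^S)^2/s_S^2\qquad(\vartheta\in\Theta_S).\tag{A4}$$

**Lemma 1.** *There are constants $c$ and $n_0$ such that the following holds for all $n\ge n_0$, all $\alpha$ and all outcomes. Suppose that $n^{1/2}|\hat\beta_j^F|\le\rho^2/2$ for every $j\notin S$. Then the interval (5) is contained in the hull of*
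$$B_1=\{u:(u-\hat\theta^S)^2\le s_S^2(\rho^2+c\log\rho-H_S)\}\quad\text{and}\quad B_2=\{u:(u-\hat\theta^F)^2\le s_F^2(2\ell+c\log\rho)\}.$$

*Proof.* Call $\vartheta$ *retained* if it satisfies the inequality in (5). Take $k=\lfloor\log(n/\rho^2)\rfloor$. Then
$$A_n+e^kI\preceq(1+K/\rho^2)A_n,\qquad\det(I+e^{-k}A_n)\le(1+eK\rho^2)^{p+1}.$$
Also $G_n(\vartheta)=A_n(\hat\vartheta^F-\vartheta)$. Keeping only the $k$th term in (5), every retained $\vartheta$ satisfies
$$Q(\vartheta)\le(1+K/\rho^2)\big[2\ell+2\log\{1/\nu_k(\vartheta)\}+(p+1)\log(1+eK\rho^2)\big].\tag{A5}$$

For every integer $i$ we have $\omega(i)\ge1/\{2(|i|+4)\log^2(|i|+4)\}$. Since $|k|\le\log n+2\log\rho+1$ and $\nu_k\ge\omega(k)/2$, this gives $\log(1/\nu_k)\le\lambda_n+O(\log\rho)$. Hence every retained $\vartheta$ has
$$Q(\vartheta)\le\rho^2+O(\log\rho).\tag{A6}$$
In particular, $n^{1/2}|\beta_j-\hat\beta_j^F|\le\{KQ(\vartheta)\}^{1/2}\le\rho^2/2$ for large $n$. So $n^{1/2}|\beta_j|\le\rho^2$ for all $j\notin S$. There are two cases.

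Suppose first that $n^{1/2}|\beta_j|\ge1/\rho$ for some $j\notin S$. Then $|k-\lfloor\log\beta_j^{-2}\rfloor|\le4\log\rho+1$, and the second term of $\nu_k$ gives $\log(1/\nu_k)=O(\log\rho)$. By (A5) and $2\ell\le\rho^2$, we obtain $Q(\vartheta)\le2\ell+O(\log\rho)$. Then (A4), applied with $F$ in place of $S$, gives $\theta\in B_2$.

Otherwise $n^{1/2}|\beta_j|<1/\rho$ for all $j\notin S$. Setting these coordinates to zero gives a point $\vartheta^\circ\in\Theta_S$ with the same $\theta$, and $\|\vartheta-\vartheta^\circ\|_A\le(Kp)^{1/2}/\rho$. By (A6), $Q(\vartheta^\circ)\le\rho^2+O(\log\rho)$. Then (A4) gives $\theta\in B_1$. ∎

***Proof of Theorem 2.* Part (a):** Under $P_\vartheta$, the process $\exp\{a^\top G_n(\vartheta)-a^\top A_na/2\}$ is a martingale starting at 1 for each vector $a$. Its average over $a\sim N(0,e^{-k}I)$ is $M_{n,k}(\vartheta)$. The weights $\nu_k(\vartheta)$ are nonrandom and sum to at most one. Ville's inequality shows that the true $\vartheta$ is retained for all $n$ with probability at least $1-\alpha$.

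**Part (b):** This follows from (A6) and (A4) with $S=F$.

**Part (c):** Take $S=S_n(\vartheta)$. The variable $Q(\vartheta)$ has the $\chi^2_{p+1}$ distribution. For $j\notin S$,
$$n^{1/2}|\hat\beta_j^F|\le\rho^{1/2}+\{KQ(\vartheta)\}^{1/2},$$
so Lemma 1 applies with probability tending to one, uniformly in $\vartheta$ and $\alpha$.

Comparing $\hat\vartheta^S$ with the point obtained from $\vartheta$ by setting the coefficients outside $S$ to zero gives $H_S\le2Q(\vartheta)+2Kp\rho$. By (A3), $|\hat\theta^F-\hat\theta^S|=o_p(\rho n^{-1/2})$ uniformly.

Both $B_1$ and $B_2$ have radius at most $h_n(S)+o(\rho n^{-1/2})$. Their hull has length at most twice the larger radius plus the distance between the centres. Since $h_n(S)\ge\rho(V_S/n)^{1/2}$, the claim follows.

**Part (d):** Each coordinate of $G_n(\vartheta)$ has the law of a Brownian motion observed at times of order $n$. Hence $n^{1/2}|\hat\beta_j^F|=O(\lambda_n^{1/2})$ almost surely for $j\notin S$, and Lemma 1 applies for all large $n$.

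For fixed $\alpha$, $|B_2|=o\{(\lambda_n/n)^{1/2}\}$, which settles the case where $B_1$ is empty. Otherwise put $\bar\rho^2=\rho^2+c\log\rho$, so that $H_S\le\bar\rho^2$. By (A3) and the Cauchy–Schwarz inequality, every $u\in B_1$ satisfies
$$|u-\hat\theta^F|\le s_S(\bar\rho^2-H_S)^{1/2}+(s_F^2-s_S^2)^{1/2}H_S^{1/2}\le s_F\bar\rho.$$
Thus $|C_n|\le\bar\rho\max(2s_S,s_F)+|B_2|$. Finally, $\bar\rho^2\sim2\lambda_n$. ∎

### A.3 Proof of Theorem 3

Lemma 2 below averages over a prior, in the manner of the almost-everywhere bounds of Le Cam (1953). Lemma 3 uses a change of measure along a sparse sequence of times, in the spirit of Farrell (1964).

Choose $a\in\Theta_S$ with first coordinate 1 and $a^\top\Sigma a=1/V_S$. Fix $\vartheta^\circ\in\Theta_S$ and consider the line $\vartheta^\circ+xa$. Give $x$ the standard normal prior $\Pi$, and write $\mathbb P$ for the joint law of $x$ and the data.

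**Lemma 2.** *In the setting of Theorem 3(a), there are times $n_1,\dots,n_L\in[T^{1/2},T]$ such that, for every Borel set $B$,*
$$\frac1L\sum_{j=1}^L\mathbb P\big\{x\in B,\ |C_{n_j}|\le2(1-\varepsilon)\rho_{n_j}(V_S/n_j)^{1/2}\big\}\le\alpha\,\Pi(B)+o(1).$$

*Proof.* Put $n_j=\lceil T^{1/2}\rceil\lceil\rho_T^4\rceil^j$ for $j=0,\dots,L$, where $L$ is the largest index with $n_L\le T$. Since $\ell\le\log T$, we have $\log L\ge\lambda_T-O(\log\lambda_T)$.

At time $n_j$ the posterior of $\theta$ is normal, with mean $m_j$, say, and variance
$$\tau_j^2=(1+a^\top A_{n_j}a)^{-1}\sim V_S/n_j.$$
Let $u=(1-\varepsilon/2)\rho_T$, and define
$$R_j=\bigcap_{i=0}^jC_{n_i},\qquad W_j=[m_j-(u+1)\tau_j,\ m_j+(u+1)\tau_j].$$
For large $T$, the length condition in the lemma implies the event $E_j=\{|C_{n_j}|\le2u\tau_j\}$.

On $E_j\cap\{W_j\subset R_{j-1}\}$, the set $W_j\setminus C_{n_j}$ has length at least $2\tau_j$. The posterior density on $W_j$ is at least $\phi(u+1)/\tau_j$. So the posterior probability that $\theta\in R_{j-1}\setminus C_{n_j}$ is at least $2\phi(u+1)$. These last events are disjoint, and each implies a failure of coverage. Therefore
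$$\frac1L\sum_{j=1}^L\mathbb P(E_j,\ W_j\subset R_{j-1})\le\frac{\alpha}{2L\,\phi(u+1)}.$$
The right side tends to zero, because its logarithm is at most
$$-\tfrac12\rho_T^2+\tfrac12(u+1)^2+O(\log\rho_T).$$

If $W_j\not\subset R_{j-1}$, then one of three events occurs.

1. $\theta\notin R_{j-1}$. Together with $x\in B$, this has probability at most $\alpha\Pi(B)$, by honesty at each $x$.
2. $|\theta-m_j|>u\tau_j$. This has probability $2\Phi(-u)\to0$.
3. $\theta$ lies within $(2u+1)\tau_j$ of an endpoint of the interval $R_{j-1}$. The endpoints are known at time $n_{j-1}$, when the posterior density is below $1/\tau_{j-1}$. The probability is therefore at most $4(2u+1)\tau_j/\tau_{j-1}=O(1/\rho_T)$.

Adding these bounds proves the lemma. ∎

Let $d_n=A_n^{-1}(1,0,\dots,0)^\top/s_F$. This vector has $\|d_n\|_A=1$ and first coordinate $s_F$.

**Lemma 3.** *If $\alpha$ is fixed and $(C_n)$ is honest, then at every $\vartheta$,*
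$$P_\vartheta\{\limsup_n|C_n|/(2\lambda_n/n)^{1/2}<V_F^{1/2}\}\le2\alpha.$$

*Proof.* Fix $\zeta\in(0,1)$. For large $j$, put $n_j=j!$ and $u_j=(1-\zeta)(2\lambda_{n_j})^{1/2}$, noting that $\lambda_{n_j}\sim\log j$. Let $P_j$ be the law under $\vartheta+u_jd_{n_j}$, and let $\theta_j$ be the first coordinate of this parameter. Put
$$E_j=\{\theta_j\in C_{n_j}\},\qquad q_j=P_\vartheta(E_j\mid\mathcal F_{j-1}),$$
where $\mathcal F_j$ is generated by the first $n_j$ outcomes. Honesty gives $P_j(E_j)\ge1-\alpha$.

Under $P_j$, the log likelihood ratio of $P_j$ to $P_\vartheta$ for observations $n_{j-1}+1,\dots,n_j$ is independent of $\mathcal F_{j-1}$. It is $N(\sigma^2/2,\sigma^2)$ for some $\sigma\le u_j$, so it exceeds $u_j^2/2+u_j^{3/2}$ with probability $o(1)$. For large $j$ this threshold is below $(1-\zeta)\log j$. Hence
$$P_j(E_j\mid\mathcal F_{j-1})\le\min(1,j^{1-\zeta}q_j)+o(1),$$
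with a nonrandom remainder.

On $\mathcal F_{j-1}$, the Kullback–Leibler divergence between $P_j$ and $P_\vartheta$ is $O(u_j^2/j)\to0$. It follows that
$$1-\alpha\le E_\vartheta\min(1,j^{1-\zeta}q_j)+o(1).\tag{A7}$$

Let $\Omega$ be the event that only finitely many $E_j$ occur. On $\Omega$ we have $\sum_jq_j<\infty$ almost surely, and so
$$L^{-1}\sum_{j\le L}j^{1-\zeta}q_j\le L^{-\zeta}\sum_jq_j\to0.$$
Averaging (A7) over $j\le L$ and using dominated convergence gives $P_\vartheta(\Omega)\le\alpha$.

Thus, with probability at least $1-2\alpha$, the interval $C_{n_j}$ contains both $\theta$ and $\theta_j$ infinitely often. Since $\theta_j-\theta\sim(1-\zeta)(2V_F\lambda_{n_j}/n_j)^{1/2}$, letting $\zeta\downarrow0$ proves the lemma. ∎

***Proof of Theorem 3.* Part (a):** Take $\vartheta^\circ\in\Theta$, and let $B$ be an interval around zero on which the line stays in $\Theta$. Lemma 2 supplies $\vartheta\in\Theta$ and $n\in[T^{1/2},T]$ with
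$$P_\vartheta\{|C_n|\le2(1-\varepsilon)\rho_n(V_S/n)^{1/2}\}\le\alpha+o(1).$$
This is the claim when $V_S(\ell+\lambda_n)\ge V_F\ell$.

Otherwise $\ell\ge(V_S/V_F)\lambda_n\to\infty$, and we use the classical argument of Pratt (1961). Let $u=(1-\varepsilon/2)(2\ell)^{1/2}$. Honesty at $\vartheta\pm ud_n$ and the Neyman–Pearson lemma give, for each sign,
$$P_\vartheta(\theta\pm us_F\notin C_n)\le\Phi\{u-\Phi^{-1}(1-\alpha)\}\to0,$$
because $\Phi^{-1}(1-\alpha)\sim(2\ell)^{1/2}$. With probability tending to one, therefore, $|C_n|\ge2us_F>2(1-\varepsilon)h_n(S)$.

**Part (b):** For fixed $\alpha$ and large $n$, $h_n(S)=\rho_n(V_S/n)^{1/2}$. Let $B$ be the set of $x$ at which the lower limit in the statement exceeds $\alpha$. If $\Pi(B)>0$, Fatou's lemma contradicts Lemma 2. So $B$ is null on every line parallel to $a$, and Fubini's theorem gives the first assertion.

Apply that assertion for all rational $\varepsilon$. The probability that an inequality holds for all large $n$ is at most the lower limit of its probabilities. Hence, for almost every $\vartheta\in\Theta_S$,
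$$P_\vartheta\{\limsup_n|C_n|/(2\lambda_n/n)^{1/2}<2V_S^{1/2}\}\le\alpha.$$
This proves the second assertion when $V_F\le4V_S$. Lemma 3 proves it when $V_F>4V_S$. ∎
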